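# The convexity of the G-closure and the convexification of control problems in the coefficients

Claude

*Autonomous unpublished manuscript*

We consider systems of $m\ge n\ge2$ elliptic equations in $n$ variables with a common coefficient matrix, and single parabolic equations with a time-independent one. The control selects this matrix, together with a running cost, from a compact set, and all matrices are symmetric and positive definite. We determine the sets for which convexification preserves the price of every problem with a weakly continuous cost functional. The criterion is a condition on certain faces of the convex hull. It is equivalent to the integral maximum principle for linear functionals and, in the absence of running costs, to the convexity of the G-closure. A second criterion covers all strongly continuous functionals. In particular, the G-closure of a compact convex set of such matrices is convex, and so is that of a conducting polycrystal made of one crystal in dimension $n\ge3$.

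## 1. Introduction

A control problem is called relaxable if its price does not change when the admissible operators and functionals are replaced by their convex hull. Raitums (1994) connected this property with the integral maximum principle. He showed that both can fail for systems of $m\ge n$ elliptic equations and for parabolic equations with time-independent controls. In each of his examples, as he observed, either the cost functional is not weakly continuous or the G-closure of the admissible operators is not convex. This observation suggests a question. For which sets of coefficients is the G-closure convex, and is its convexity exactly what convexification and the maximum principle require?

For $m<n$ the strong closure of the set of states is known to be given by convexification, see Lihvoinen (2023) and the references there. For $m\ge n$ further counterexamples were given by Zaytsev (1998), Raitums (2001a) and Lihvoinen (2023), and a relaxation by quasiconvex envelopes by Raitums (2002). The necessary conditions which hold in general depend on the shape of the variation, see Lurie (1975) and Wachsmuth (2024).

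Convexity of the G-closure can be tested when this set is known explicitly, as in Lurie, Cherkaev (1984), Tartar (1985) or Grabovsky (1993). Such descriptions are rare; for the three-dimensional polycrystal see Albin, Nesi and Palombaro (2025). The general convexity results known to us concern the action of effective matrices on $n-1$ vectors (Tartar, 2000), or fractional linear images of the G-closure (Francfort, Milton, 1994).

We answer the question for every compact set of symmetric positive definite matrices, without computing its G-closure. The main step is Theorem 2.1: a point of the convex hull of a G-closure belongs to the G-closure as soon as it lies below one of its points. Hence convexity can be lost only on the upper boundary, and there it is decided by the faces which contain no two matrices with singular difference. When the criterion fails, we construct a problem with a linear functional whose unique solution is a piecewise constant control violating the maximum principle. In the elliptic case it is a minimum compliance problem.

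Section 2 contains the algebraic part, Section 3 the two criteria (Theorems 3.1 and 3.2), and Section 4 their application to finite sets of materials and to polycrystals. Nonsymmetric matrices, coupled systems and controls in lower order terms are not treated.

## 2. An algebraic case

Let $n\ge2$ and let $\mathbb S$ be the space of real symmetric $n\times n$ matrices. We use the product $A:B=\operatorname{tr}AB$, the corresponding norm $|A|$ and the order of quadratic forms. The unit matrix is $E$.

A *material* is a pair $(A,c)\in\mathbb S\times\mathbb R$ with $A>0$; the number $c$ is its running cost. A material $(B,d)$ *dominates* $(A,c)$ if $B\ge A$ and $d\le c$.

Throughout, $M$ is a nonempty compact set of materials, and $\alpha>0$ is such that $A\ge\alpha E$ on $M$. For $P\in\mathbb S$ put
$$H(P)=\max_{(A,c)\in M}(P:A-c),\qquad M_P=\{(A,c)\in M:\ P:A-c=H(P)\},$$
and let $K_P$ be the projection of $M_P$ to $\mathbb S$. The maximizers of $P:A-c$ on $\operatorname{co}M$ form the set $\operatorname{co}M_P$, which is the graph of an affine function over $\operatorname{co}K_P$.

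A face of a convex set is a convex subset that contains each segment of the set having an interior point in it. Faces need not be exposed, and the whole set is a face.

**Definition 2.1** *A convex set $F\subset\mathbb S$ is rigid if $\det(A-B)\neq0$ for all distinct $A,B\in F$. A compact set $K\subset\mathbb S$ is saturated if it contains every rigid face of $\operatorname{co}K$.*

Our two criteria are the following.

$(C_+)$ The set $K_P$ is saturated for every $P>0$.

$(C)$ The set $K_P$ is saturated for every $P\in\mathbb S$.

**Remark 2.1** Compact convex sets are saturated. A finite set is saturated if and only if every edge of its convex hull is parallel to a singular matrix. For odd $n$, rigid faces are points or segments, because the determinant is an odd function and so has a nontrivial zero in each two-dimensional subspace. If $M=K\times\{0\}$, then $(C)$ means that $K$ is saturated, since $K_0=K$ and faces of $\operatorname{co}K_P$ are faces of $\operatorname{co}K$.

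**Definition 2.2** *A set $\mathcal G$ of materials is stable if, for all $(X,a),(Y,b)\in\mathcal G$, $\theta\in[0,1]$ and unit vectors $\nu$, it contains the laminate*
$$\Big(\theta X+(1-\theta)Y-\theta(1-\theta)\frac{D\nu\otimes D\nu}{((1-\theta)X+\theta Y)\nu\cdot\nu},\ \ \theta a+(1-\theta)b\Big),\qquad D=X-Y.\tag{1}$$

If $D$ is singular, the choice $\nu\in\ker D$ shows that a stable set contains the segment between the two materials. If $D$ is nonsingular, we have the formula for sequential laminates of Tartar (1985): for $\theta\in(0,1]$ and $\Gamma\ge0$ with $Y:\Gamma=1-\theta$, the matrix $D^{-1}+\Gamma$ is invertible and
$$\big(Y+\theta(D^{-1}+\Gamma)^{-1},\ \theta a+(1-\theta)b\big)\in\mathcal G.\tag{2}$$
Indeed, the matrix $X'$ in (1) satisfies $\theta(X'-Y)^{-1}=D^{-1}+(1-\theta)\,\nu\otimes\nu/(Y\nu\cdot\nu)$. Repeated lamination with $Y$ along the eigenvectors of $\Gamma$ gives (2).

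**Lemma 2.1** *Let $\mathcal G$ be stable and let $R\ge0$, $R\ne0$. Then the set $\mathcal G+\{(sR,0):s\ge0\}$ is convex.*

**Proof.** Let $(X,a),(Y,b)\in\mathcal G$, $D=X-Y$ and $\theta\in(0,1)$. It suffices to find $s\ge0$ such that
$$\big(Y+\theta D-sR,\ \theta a+(1-\theta)b\big)\in\mathcal G.\tag{3}$$
For singular $D$ we take $s=0$. Otherwise let $[0,r_*)$ be the largest interval on which $D-rR$ is invertible, and put
$$\Gamma(r)=(D-rR)^{-1}-D^{-1}.$$
Since $\Gamma(0)=0$ and $\Gamma'(r)=(D-rR)^{-1}R(D-rR)^{-1}\ge0$, we have $\Gamma(r)\ge0$.

Suppose that $Y:\Gamma(r)<1-\theta$ on the whole interval. Then (2), with the fraction $\theta(r)=1-Y:\Gamma(r)\in(\theta,1]$, shows that $Y+\theta(r)(D-rR)>0$. Hence $rR\le D+Y/\theta$, and $r_*<\infty$. But $\Gamma(r)$ is bounded, so $D-r_*R$ is invertible, which is a contradiction.

By continuity, $Y:\Gamma(r)=1-\theta$ for some $r$. Now (2) gives (3) with $s=\theta r$. ■

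For $R$ of rank one, Lemma 2.1 implies the convexity, mentioned in the introduction, of the action on $n-1$ vectors. The freedom to take any $R\ge0$ gives the next result.

**Theorem 2.1** *Let $\mathcal G$ be stable. If $(A,c)\in\operatorname{co}\mathcal G$ is dominated by an element of $\mathcal G$, then $(A,c')\in\mathcal G$ for some $c'\le c$.*

**Proof.** Let $(B,d)\in\mathcal G$ dominate $(A,c)$. We may assume that $R=B-A\ne0$. By Lemma 2.1 there is $s\ge0$ such that $(Y,c)\in\mathcal G$, where $Y=A-sR$. We may assume that $s>0$. Put $D=B-Y=(1+s)R$. Then $A=Y+\tau D$ with $\tau=s/(1+s)\in(0,1)$.

If $D$ is singular, then $(A,\tau d+(1-\tau)c)\in\mathcal G$. Otherwise $D>0$. Put $k=Y:D^{-1}$ and apply (2) with $\Gamma=(1-\theta)D^{-1}/k$. We obtain
$$\Big(Y+\frac{\theta k}{k+1-\theta}\,D,\ \theta d+(1-\theta)c\Big)\in\mathcal G,\qquad 0<\theta\le1.$$
The coefficient of $D$ equals $\tau$ for some $\theta$. In both cases the running cost is at most $c$. ■

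The next two lemmas concern the upper boundary. Splitting along faces, and separating by a quadratic form on a face without admissible directions, are ideas used for gradients by Zhang (1998); see also Dolzmann, Kirchheim and Kristensen (2000). The approximation in part (i) below is a version of the density theorem of Arrow, Barankin and Blackwell (1953).

**Lemma 2.2** *Let $\mathcal T\supset M$ be a compact set of materials which contains the segment between any two of its elements whose matrices have singular difference. Let $(A,c)\in\operatorname{co}M$.*

*(i) If $(C_+)$ holds, then $(A,c)$ is dominated by an element of $\mathcal T$.*

*(ii) If $(C)$ holds, then $(A,d)\in\mathcal T$ for some $d\le c$.*

**Proof.** We first show that $\operatorname{co}M_P\subset\mathcal T$ whenever $K_P$ is saturated. Identify $\operatorname{co}M_P$ with $\operatorname{co}K_P$ and use induction on the dimension of a face $F$. A rigid face, in particular an extreme point, lies in $M_P$. If $F$ is not rigid, it is parallel to a nonzero singular matrix. Each relatively interior point of $F$ then lies on a segment of this direction whose ends belong to faces of smaller dimension. So $F\subset\mathcal T$.

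(i) For $k=1,2,\dots$ let $(B_k,d_k)$ minimize
$$\operatorname{tr}e^{k(A-B)}+e^{k(d-c)}$$
over $(B,d)\in\operatorname{co}M$. The first order condition says that $(B_k,d_k)\in\operatorname{co}M_{P_k}$, where $P_k=e^{-k(d_k-c)}e^{k(A-B_k)}>0$. Hence $(B_k,d_k)\in\mathcal T$. The minimum is at most $n+1$, so
$$A-B_k\le k^{-1}\ln(n+1)\,E,\qquad d_k-c\le k^{-1}\ln(n+1).$$
Any limit point of the sequence dominates $(A,c)$.

(ii) Minimize $k|B-A|^2+d$ instead. The minimizer belongs to $\operatorname{co}M_{P_k}$ with $P_k=2k(A-B_k)$, and $k|B_k-A|^2+d_k\le c$. Thus $B_k\to A$ and $d_k\le c$. ■

**Lemma 2.3** *Suppose that $K_P$ is not saturated. Then there are a quadratic form $q$ on $\mathbb S$ and a constant $N$ with*
$$q(B)+|B|^2\le N|B\nu|^2\qquad\forall B\in\mathbb S,\ |\nu|=1,\tag{4}$$
*and, for all small $\varepsilon>0$, there are $P_\varepsilon\in\mathbb S$ and $(A_\varepsilon,c_\varepsilon)\in M$ such that $P_\varepsilon\to P$ as $\varepsilon\to0$ and*
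$$c-c_\varepsilon-P_\varepsilon:(A-A_\varepsilon)\ge-\varepsilon q(A-A_\varepsilon)\qquad\forall(A,c)\in M,\tag{5}$$
$$P_\varepsilon:A_\varepsilon-c_\varepsilon<H(P_\varepsilon).\tag{6}$$

**Proof.** Let $F$ be a rigid face of $\operatorname{co}K_P$ which has a point $X\notin K_P$. Write each $B\in\mathbb S$ as $B'+B''$, with $B'$ parallel and $B''$ orthogonal to $F$. Every nonzero $B'$ is nonsingular. By compactness there is $\delta>0$ such that $|B'\nu|\ge\delta|B'|$ for all unit $\nu$. Therefore $|B|\le\delta^{-1}(|B\nu|+|B''|)+|B''|$, and for some $N$
$$2|B|^2\le N(|B\nu|^2+|B''|^2).$$
This is (4) for $q(B)=|B|^2-N|B''|^2$. Write $q(B)=QB:B$ with a self-adjoint map $Q$ of $\mathbb S$.

A convex combination of points of $K_P$ which equals $X$ can involve only points $A\in F$. For these, $q(A-X)=|A-X|^2>0$. Hence the compact set
$$\operatorname{co}\{(A-X,\ q(A-X)):A\in K_P\}$$
does not meet the ray $\{0\}\times(-\infty,0]$. Strict separation gives $Z\in\mathbb S$ and $s\ge0$ such that $Z:(A-X)+s\,q(A-X)>0$ on $K_P$. Increasing $s$ slightly and dividing by it, we may take $s=1$.

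The function $H(P)-P:A+c$ is nonnegative on $M$ and vanishes only on $M_P$. Put
$$\ell(A,c)=H(P)-P:A+c+2\varepsilon Z:(A-X).$$
By compactness, for all small $\varepsilon>0$,
$$\ell(A,c)+2\varepsilon q(A-X)>0\quad\text{on }M.\tag{7}$$

Let $(A_\varepsilon,c_\varepsilon)$ minimize $\ell(A,c)+\varepsilon q(A-X)$ on $M$, and put $P_\varepsilon=P-2\varepsilon Z-2\varepsilon Q(A_\varepsilon-X)$. For all $(A,c)\in\mathbb S\times\mathbb R$,
$$c-c_\varepsilon-P_\varepsilon:(A-A_\varepsilon)=\ell(A,c)-\ell(A_\varepsilon,c_\varepsilon)+\varepsilon\big[q(A-X)-q(A_\varepsilon-X)-q(A-A_\varepsilon)\big].$$
Minimality gives (5). The point $(X,\,P:X-H(P))$ belongs to $\operatorname{co}M$, and $\ell$ vanishes there. At this point the right side equals $-\ell(A_\varepsilon,c_\varepsilon)-2\varepsilon q(A_\varepsilon-X)$, which is negative by (7). This gives (6). ■

## 3. Elliptic systems and parabolic equations

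Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. The set $\mathcal S$ of admissible controls consists of all measurable maps $\sigma=(A,c):\Omega\to M$. We treat two cases together.

In the *elliptic case*, $W=H_0^1(\Omega)^m$ with a fixed $m\ge n$, and
$$L(A)u=(-\operatorname{div}A\nabla u^i)_{i=1}^m,\qquad \Pi[u,w]=\sum_{i=1}^m\operatorname{sym}(\nabla u^i\otimes\nabla w^i).$$

In the *parabolic case*, $W=L^2(0,1;H_0^1(\Omega))$, and
$$L(A)u=u_t-\operatorname{div}A\nabla u,\qquad \Pi[u,w]=\int_0^1\operatorname{sym}(\nabla u\otimes\nabla w)\,dt.$$
Here the domain of $L(A)$ consists of those $u\in W$ for which $u_t\in W^*$ and $u|_{t=0}=0$.

The norm $\|u\|$ in $W$ is the $L^2$ norm of $\nabla u$. In both cases $L(A)$ maps its domain bijectively onto $W^*$, and
$$\langle L(A)u,u\rangle\ge\alpha\|u\|^2,\qquad \langle L(A)u-L(A')u,w\rangle=\int_\Omega(A-A'):\Pi[u,w]\,dx.\tag{8}$$
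For $f\in W^*$ and a continuous functional $I:W\to\mathbb R$, the problem $\mathcal P(f,I)$ is
$$J(\sigma)=I(u)+\int_\Omega c\,dx\to\min,\qquad L(A)u=f,\quad\sigma=(A,c)\in\mathcal S.$$
The following notions are those of Raitums (1994), specialized to this problem.

**Definition 3.1** *The problem $\mathcal P(f,I)$ is relaxable if its price $\inf_{\mathcal S}J$ equals $\inf_{\operatorname{co}\mathcal S}J$.*

**Definition 3.2** *Let $I$ be Fréchet differentiable and let $\sigma_*=(A_*,c_*)$ be a solution with state $u_*$. Let the adjoint state $w_*\in W$ be defined by $\langle L(A_*)v,w_*\rangle=\langle I'(u_*),v\rangle$ for all $v$ in the domain of $L(A_*)$. The solution satisfies the maximum principle if*
$$\Lambda(\sigma)\equiv\int_\Omega\big(c-c_*-\Pi[u_*,w_*]:(A-A_*)\big)\,dx\ge0\qquad\forall\sigma=(A,c)\in\mathcal S.\tag{9}$$

**Remark 3.1** By (8), $\Lambda(\sigma)$ is the derivative of $J(\sigma_*+\lambda(\sigma-\sigma_*))$ at $\lambda=0$. So every solution of a relaxable problem with differentiable $I$ satisfies the maximum principle, as noted in Raitums (1994).

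A sequence $A_k$ G-converges to $A$ if, for each right side in $H^{-1}(\Omega)$, the solutions of the corresponding scalar Dirichlet problems converge weakly in $H_0^1(\Omega)$. Let $\widehat{\mathcal S}$ be the set of triples of functions $(A,B,c)$ for which there are $(A_k,c_k)\in\mathcal S$ such that $A_k$ G-converges to $A$ and $(A_k,c_k)\to(B,c)$ weakly-$*$ in $L^\infty$. Let $\widehat{\mathcal G}$ be the set of constant triples in $\widehat{\mathcal S}$.

We use the following standard facts, see Spagnolo (1968), Tartar (2000), Raitums (2001b) and Allaire (2002).

1°. The set $\widehat{\mathcal S}$ is compact and metrizable for the G-convergence of $A$ and the weak-$*$ convergence of $(B,c)$. It consists of all measurable functions with values in the compact set $\widehat{\mathcal G}$, which does not depend on $\Omega$.

2°. If $(A,B,c)\in\widehat{\mathcal G}$, then $\alpha E\le A\le B$ and $(B,c)\in\operatorname{co}M$.

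3°. Periodic layers of $X$ and $Y$, with normal $\nu$ and fractions $\theta$, $1-\theta$, G-converge to the matrix in (1) as the period tends to zero.

4°. G-convergence of the coefficients implies weak convergence of the states in $W$, in both cases.

The usual proof of the local description in 1° is unaffected by the components $B$ and $c$. By locality and scaling, constant limits can be glued on cubes, and measurable functions are then obtained as limits almost everywhere. Conversely, one blows up at a Lebesgue point.

**Definition 3.3** *The G-closure $\mathcal G(M)$ is the set of pairs $(A,c)$ such that $(A,B,c)\in\widehat{\mathcal G}$ for some $B$. We put*
$$\mathcal G^+(M)=\{(A,c):\ (A,c')\in\mathcal G(M)\text{ for some }c'\le c\}.$$

By 1° and 3°, the set $\mathcal G(M)$ is stable, and its subset
$$\mathcal T=\{(A,c):(A,A,c)\in\widehat{\mathcal G}\}\tag{10}$$
satisfies the assumptions of Lemma 2.2.

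**Theorem 3.1** *In the elliptic case ($m\ge n$) and in the parabolic case the following statements are equivalent.*

*(a) The condition $(C_+)$ holds.*

*(b) The set $\mathcal G^+(M)$ is convex.*

*(c) $\operatorname{co}M\subset\mathcal G^+(M)$.*

*(d) The problem $\mathcal P(f,I)$ is relaxable for all $f\in W^*$ and all sequentially weakly continuous $I$.*

*(e) For all $f\in W^*$ and all continuous linear $I$, every solution of $\mathcal P(f,I)$ satisfies the maximum principle.*

**Theorem 3.2** *In the same two cases the following statements are equivalent.*

*(a) The condition $(C)$ holds.*

*(b) The problem $\mathcal P(f,I)$ is relaxable for all $f\in W^*$ and all continuous $I$.*

*(c) For all $f\in W^*$ and all $I(u)=\lambda\|u-z\|^2$ with $\lambda>0$, $z\in W$, every solution of $\mathcal P(f,I)$ satisfies the maximum principle.*

To prove necessity we must produce problems which have a solution in $\mathcal S$, although fine mixtures are available throughout $\Omega$. For this we use the existence theorem for Lipschitz isometric maps. For a map $a$ into $\mathbb R^n$, the matrix $\nabla a$ has the columns $\nabla a^i$.

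**Lemma 3.1** (Gromov, 1986, Section 2.4.11; Dacorogna, Marcellini, 1999, Chapter 7) *Let $U\subset\mathbb R^n$ be open and bounded, let $R>0$ be a constant matrix, and let $\varphi\in C^\infty(\mathbb R^n;\mathbb R^n)$ satisfy $\nabla\varphi\nabla\varphi^T<R$ on $\overline U$. Then there is a Lipschitz map $a$, equal to $\varphi$ outside $U$, such that $\nabla a\nabla a^T=R$ almost everywhere in $U$.*

The usual statement has $R=E$. The substitution $y=R^{1/2}x$ gives the form above.

**Lemma 3.2** *Suppose that $K_P$ is not saturated. Then, in both cases, there are $f\in W^*$ and $I(u)=\lambda\|u-z\|^2$, $\lambda>0$, such that $\mathcal P(f,I)$ has exactly one solution, this solution takes at most two values, and it violates the maximum principle. If $P>0$, the same is true with a continuous linear $I$, which in the elliptic case is the compliance $I(u)=\langle f,u\rangle$.*

**Proof.** We use $q$, $P_\varepsilon$ and $(A_\varepsilon,c_\varepsilon)$ from Lemma 2.3. The constants $C,C_0,C_1$ below depend neither on the control nor on small $\varepsilon$.

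*Step 1. The data.* Fix an open ball $\Omega_0$ with closure in $\Omega$ and put $\Omega_1=\Omega\setminus\overline{\Omega}_0$. Let $\zeta\in C_0^\infty(\Omega)$ equal $1$ on $\Omega_0$. Lemma 3.1, with $U=\Omega_1$ and $\varphi(x)=\zeta(x)S^{1/2}x$, gives a constant $C_0$ with the following property. Whenever $S>0$ and $R>C_0|S|E$, there is a Lipschitz map $a$ vanishing on $\partial\Omega$ such that
$$\nabla a=S^{1/2}\ \text{ in }\Omega_0,\qquad\nabla a\nabla a^T=R\ \text{ in }\Omega_1.\tag{11}$$

If $P>0$, put $\kappa=\mu=0$ and $b=0$. Otherwise fix $\kappa>0$ with $P+\kappa E>0$, and let $b$ satisfy (11) with $S=\kappa E$ and $R=\mu E$ for a fixed large $\mu$.

Fix $\rho\ge2$ with $\rho\alpha>C_0(|P+\kappa E|+1)$. Let $(A_1,c_1)$ maximize $\rho|A|^2/2-c$ on $M$. Expanding the square, we get
$$c-c_1-\rho A_1:(A-A_1)\ge|A-A_1|^2\qquad\forall(A,c)\in M.\tag{12}$$
For small $\varepsilon$, let $a$ satisfy (11) with $S=P_\varepsilon+\kappa E$ and $R=\rho A_1+\mu E$. Put $g=a+b$ and $h=a-b$. The gradients of $g$ and $h$ are bounded uniformly in $\varepsilon$. In $\Omega_0$ the matrix $\nabla g$ is constant and has a uniformly bounded inverse.

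In the elliptic case put $u_*=(g^1,\dots,g^n,0,\dots,0)$. In the parabolic case put $u_*=\sum_i\phi_i(t)g^i(x)$, where $\phi_1,\dots,\phi_n\in C_0^\infty(0,1)$ are orthonormal in $L^2(0,1)$. Define $w_*$ from $h$ in the same way. Then
$$\Pi[u_*,w_*]=\nabla a\nabla a^T-\nabla b\nabla b^T=\begin{cases}P_\varepsilon&\text{in }\Omega_0,\\ \rho A_1&\text{in }\Omega_1.\end{cases}\tag{13}$$

Let $\sigma_*=(A_*,c_*)$ equal $(A_\varepsilon,c_\varepsilon)$ in $\Omega_0$ and $(A_1,c_1)$ in $\Omega_1$. For $\lambda\ge0$ put
$$f=L(A_*)u_*,\qquad I_0(v)=\langle L(A_*)v,w_*\rangle,\qquad I(u)=I_0(u)+\lambda\|u-u_*\|^2.$$
The functional $I_0$ is continuous on $W$; in the parabolic case we extend it to $W$ by integrating by parts in $t$. Thus $u_*$ and $w_*$ are the state and the adjoint state of $\sigma_*$. By (6) and (13), the inequality (9) fails for the control obtained from $\sigma_*$ by placing an element of $M_{P_\varepsilon}$ in $\Omega_0$. It remains to choose $\varepsilon$ and $\lambda$ so that $\sigma_*$ is the only solution.

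*Step 2. An estimate for an arbitrary control.* Let $\sigma=(A,c)\in\mathcal S$ have the state $u$. Put $B=A-A_*$ and $v=u-u_*$. By (8),
$$\langle L(A)v,\eta\rangle=-\int_\Omega B:\Pi[u_*,\eta]\,dx\qquad\forall\eta\in W.\tag{14}$$
Let $\psi\in H_0^1(\Omega)$ and $i\le n$. In the elliptic case take $\eta=\psi e_i$. In the parabolic case take $\eta=\phi_i\psi$ and integrate by parts in $t$. This gives
$$\Big|\int_\Omega B\nabla g^i\cdot\nabla\psi\,dx\Big|\le C\|v\|\,\|\nabla\psi\|_{L^2}.$$
The properties of $\nabla g$ and the symmetry of $B$ now yield
$$\Big|\int_{\Omega_0}B\nabla\psi\,dx\Big|\le C\big(\|v\|+\|B\|_{L^2(\Omega_1)}\big)\|\nabla\psi\|_{L^2}.\tag{15}$$
This inequality extends to all $\psi\in H^1(\mathbb R^n)$. Indeed, we may apply it to $\zeta(\psi-\bar\psi)$, where $\bar\psi$ is the mean over $\Omega$, and use the Poincaré inequality.

Let $B_0$ equal $B$ in $\Omega_0$ and zero elsewhere. Then (15) bounds the projections of the rows of $B_0$ onto gradient fields in $L^2(\mathbb R^n)$. In terms of the Fourier transform,
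$$\int_{\mathbb R^n}\frac{|\widehat B_0(\xi)\xi|^2}{|\xi|^2}\,d\xi\le C\Big(\|v\|^2+\int_{\Omega_1}|B|^2dx\Big).$$
As in the theory of compensated compactness (Tartar, 1979), apply (4) with $\nu=\xi/|\xi|$ to the real and imaginary parts of $\widehat B_0(\xi)$. Plancherel's theorem gives
$$\int_{\Omega_0}\big(q(B)+|B|^2\big)dx\le C_1\Big(\|v\|^2+\int_{\Omega_1}|B|^2dx\Big).\tag{16}$$
Fix a small $\varepsilon$ with $\varepsilon(C_1+1)\le\min\{1,\alpha\}$. From (5), (12), (13) and (16),
$$\Lambda(\sigma)\ge-\varepsilon\int_{\Omega_0}q(B)\,dx+\int_{\Omega_1}|B|^2dx\ge\varepsilon\int_\Omega|B|^2dx-\alpha\|v\|^2.\tag{17}$$

*Step 3. Optimality.* By (8) and (14),
$$I_0(v)=-\int_\Omega B:\Pi[u_*,w_*]\,dx-\int_\Omega B:\Pi[v,w_*]\,dx.$$
Consequently
$$J(\sigma)-J(\sigma_*)=\Lambda(\sigma)-\int_\Omega B:\Pi[v,w_*]\,dx+\lambda\|v\|^2.\tag{18}$$
Since $\nabla w_*$ is bounded, the integral in (18) is at most $C\|B\|_{L^2}\|v\|$ in absolute value. For large $\lambda$, (17) and Young's inequality give
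$$J(\sigma)-J(\sigma_*)\ge\frac\varepsilon2\int_\Omega|B|^2dx\qquad\forall\sigma\in\mathcal S.\tag{19}$$
Up to an additive constant, $I$ has the form $\lambda\|u-z\|^2$.

If $P>0$, then $w_*=u_*$, and (14) with $\eta=v$ gives
$$-\int_\Omega B:\Pi[v,w_*]\,dx=\langle L(A)v,v\rangle\ge\alpha\|v\|^2.$$
So (19) holds with $\lambda=0$ as well. In the elliptic case, $I_0(u)=\langle f,u\rangle$ by the symmetry of $L(A_*)$.

Finally, let $J(\sigma)\le J(\sigma_*)$. Then $B=0$ by (19), so $u=u_*$. By (5) and (12), $c\ge c_*$ almost everywhere. Hence $\sigma=\sigma_*$. ■

**Proof of Theorem 3.1.** (a)⇒(b). Let $(A,c)\in\operatorname{co}\mathcal G(M)$. By 2°, this point is dominated by a point of $\operatorname{co}M$. By Lemma 2.2(i), the latter is dominated by a point of $\mathcal T\subset\mathcal G(M)$. Theorem 2.1 gives $(A,c)\in\mathcal G^+(M)$. Therefore
$$\operatorname{co}\mathcal G^+(M)=\operatorname{co}\mathcal G(M)+\{0\}\times[0,\infty)\subset\mathcal G^+(M).$$

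(b)⇒(c) holds because $M\subset\mathcal G^+(M)$.

(c)⇒(d). Every element of $\operatorname{co}\mathcal S$ is a uniform limit of simple functions with values in $\operatorname{co}M$. By (8), $J$ is continuous under uniform convergence. So it suffices to show that $\inf_{\mathcal S}J\le J(\sigma)$ for each such simple function $\sigma=(A,c)$. Let $u$ be its state.

By (c), there is a simple function $(A,B,c')$ with values in $\widehat{\mathcal G}$ and with $c'\le c$. By 1°, it is the limit of controls $\sigma_k=(A_k,c_k)\in\mathcal S$. By 4°, their states $u_k$ converge weakly to $u$. Hence
$$J(\sigma_k)\to I(u)+\int_\Omega c'\,dx\le J(\sigma).$$

(d)⇒(e) follows from Remark 3.1, and (e)⇒(a) from Lemma 3.2. ■

**Proof of Theorem 3.2.** The implications (b)⇒(c)⇒(a) follow again from Remark 3.1 and Lemma 3.2.

Assume (a) and repeat the proof of (c)⇒(d) above. By Lemma 2.2(ii) and (10) we may take $B=A$, so that $A_k$ converges to $A$ both in the G-sense and weakly-$*$. We have only to check that $u_k\to u$ strongly.

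Given $\psi\in H_0^1(\Omega)$, let $\psi_k\in H_0^1(\Omega)$ solve $\operatorname{div}A_k\nabla\psi_k=\operatorname{div}A\nabla\psi$. Then $\psi_k\to\psi$ weakly, and
$$\int_\Omega A_k\nabla(\psi_k-\psi)\cdot\nabla(\psi_k-\psi)\,dx=\int_\Omega\big[A\nabla\psi\cdot\nabla(\psi_k-2\psi)+A_k\nabla\psi\cdot\nabla\psi\big]dx\to0.$$
Thus $\operatorname{div}(A_k-A)\nabla\psi=\operatorname{div}A_k\nabla(\psi-\psi_k)\to0$ in $H^{-1}(\Omega)$. It follows that $L(A_k)u\to f$ in $W^*$, by dominated convergence in $t$ in the parabolic case. By (8), $\alpha\|u_k-u\|\le\|f-L(A_k)u\|_{W^*}\to0$. ■

For $M=K\times\{0\}$ we regard the G-closure as a set $\mathcal G(K)\subset\mathbb S$. By 1°, its convexity is equivalent to that of the G-closure of the set of admissible operators.

**Corollary 3.1** *For a nonempty compact set $K$ of symmetric positive definite $n\times n$ matrices, $n\ge2$, the following statements are equivalent.*

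*(a) The set $\mathcal G(K)$ is convex.*

*(b) $\operatorname{co}K\subset\mathcal G(K)$.*

*(c) The set $K$ contains every rigid face of $\operatorname{co}K$ which consists of maximizers of $A\mapsto P:A$ for some $P>0$.*

*In particular, $\mathcal G(K)$ is convex if $K$ is convex or has a greatest element.*

**Proof.** The equivalence is that of (a), (b) and (c) in Theorem 3.1. If $K$ is convex, so is each $K_P$. If $K$ has a greatest element, then $K_P$ consists of this element for each $P>0$. ■

So, for the present equations and without running costs, nonconvexity of the G-closure is precisely the obstruction for weakly continuous functionals. It already shows in a problem with the original operators and a linear functional.

## 4. Examples

**Example 4.1.** Let $M=\{(X,a),(Y,b)\}$ and $D=X-Y\ne0$. The set $K_P$ has two points exactly when $P:D=a-b$. There are three possibilities.

(1) If $D$ is singular, then $(C)$ holds.

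(2) If $D$ is nonsingular and one material dominates the other, then $(C_+)$ holds and $(C)$ fails.

(3) In all other cases $(C_+)$ fails.

The materials $(E,0)$ and $(3E,0)$, used in Examples 3.1 and 3.3 of Raitums (1994), belong to case (2). For them every problem with a weakly continuous functional is relaxable. Any positive running cost on the matrix $3E$ moves the pair to case (3).

**Example 4.2.** Let $M$ be finite, and let the matrices of any two of its elements have nonsingular difference. This is the generic situation. Then $(C_+)$ holds if and only if one material dominates all the others.

Indeed, by Remark 2.1, $(C_+)$ means that $M_P$ is a single point for each $P>0$. This point is then locally constant on the connected cone $\{P>0\}$, hence constant. Letting $P\to0$ shows that it has the least running cost. Taking $P=E+s\,\xi\otimes\xi$ with $s\to\infty$ shows that it has the greatest matrix. The converse is clear.

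**Example 4.3.** Let $\Sigma\subset(0,\infty)^n$ be finite and invariant under permutations of the coordinates. Let $K$ consist of all symmetric matrices whose vector of eigenvalues lies in $\Sigma$, and let $M=K\times\{0\}$. This describes polycrystals. By Schur's theorem on diagonals, $\operatorname{co}K$ consists of the matrices whose vector of eigenvalues lies in $\operatorname{co}\Sigma$. For this and the other facts on majorization used below, see Marshall, Olkin (1979).

Suppose that the direction of every edge of $\operatorname{co}\Sigma$ has a zero coordinate. Then $K$ is saturated. To see this, write $A\in\operatorname{co}K\setminus K$ as $\operatorname{diag}y$ in a suitable orthonormal basis. The point $y$ is relatively interior to a face of $\operatorname{co}\Sigma$ of positive dimension, so it can be moved both ways parallel to an edge. Hence $A$ is interior to a segment of singular direction in $\operatorname{co}K$, and it belongs to no rigid face.

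For one crystal, $\Sigma$ is a single orbit, and each edge is parallel to some $e_i-e_j$. Therefore, *for $n\ge3$ the G-closure of a single crystal is convex, and every problem $\mathcal P(f,I)$ with continuous $I$ is relaxable.*

For $n=2$ and an anisotropic crystal, $K=K_E$ is a circle and $\operatorname{co}K$ is a rigid disc. So $(C_+)$ fails, in agreement with the classical fact that planar mixtures preserve a constant determinant.

**Example 4.4.** In the setting of Example 4.3, let $n\ge3$ and take two crystals with decreasingly ordered eigenvalues $a\ne b$. Put $s_k=\sum_{i\le k}(a_i-b_i)$ for $1\le k\le n$. *The G-closure is nonconvex if and only if $a_i\ne b_i$ for all $i$ and there are both positive and negative numbers among the $s_k$.*

Suppose first that $a_i=b_i$ for some $i$. An edge of $\operatorname{co}\Sigma$ on which some difference $y_j-y_l$ changes sign is mapped to itself by the transposition of $j$ and $l$. It is therefore parallel to $e_j-e_l$. Any other edge is a permuted copy of $[a,b]$. By Example 4.3, $(C)$ holds.

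Suppose next that the $s_k$ do not change sign, say $s_k\ge0$ for all $k$. Then $b\le b'$ coordinatewise for some convex combination $b'$ of permutations of $a$. So each point of $\operatorname{co}K$ lies below a point of the convex hull of the first crystal, and this hull is contained in $\mathcal G(K)$ by Example 4.3. Theorem 2.1 gives $\operatorname{co}K\subset\mathcal G(K)$, and $\mathcal G(K)$ is convex by Corollary 3.1.

In the remaining case, choose $p_1>\dots>p_n>p_{n+1}=0$ such that
$$\sum_{i=1}^np_i(a_i-b_i)=\sum_{k=1}^n(p_k-p_{k+1})s_k=0.$$
For $P=\operatorname{diag}(p_1,\dots,p_n)$ we have $K_P=\{\operatorname{diag}a,\operatorname{diag}b\}$, which is not saturated.

For instance, the crystal $(6,2,1)$ generates a convex G-closure together with $(5,4,1)$, and a nonconvex one together with $(5,4,3)$.
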